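# Sharp Risk Bounds in Batch Reinforcement Learning: Localization Costs Only the Logarithm of Concentrability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fast rates for the Bellman error in batch reinforcement learning (RL) with general function classes. Duan, Jin and Li (2021) bounded the excess risk of the minimax algorithm by local Rademacher complexities around the best function in the class. Their bound is linear in a multi-step concentrability coefficient $\widetilde C$, and they conjectured that the algorithm needs such an assumption. We prove three things. (1) The conjecture is true, and the linear dependence is attained. (2) A different algorithm, with no tuning parameters, replaces $H^2\widetilde C$ by the logarithm of a one-step coefficient $\kappa$, where $H$ is the horizon. This logarithm is capped at $\log(e+n)$ for sample size $n$, so concentrability can be dropped altogether. (3) The logarithm is necessary. For well-specified problems with critical radii at most $r$, the minimax Bellman error has order exactly $H^2r\log(e+\min\{\kappa,1/r\})$.

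## 1 Introduction

Localization is a central idea of statistical learning theory. The risk of least squares is governed by the part of the function class near the target, however rich the class may be elsewhere (Bartlett et al., 2005). This principle gives fast rates and adaptation to simple targets, under any distribution of the inputs.

Duan, Jin and Li (2021), henceforth DJL, carried the principle over to batch RL. Their Theorem 5.5 bounds the excess Bellman error of the minimax algorithm by critical radii at the best function in the class. Unlike its counterpart in regression, it requires the data at each step to cover everything reachable from the data at earlier steps. The coverage coefficient $\widetilde C$ multiplies every radius, and it can be exponential in the horizon or infinite. Yet the Bellman error is measured under the data distribution itself. How much does localization really cost in batch RL?

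We answer this question up to absolute constants.

- The standard minimax algorithm does pay the factor $\widetilde C$. Its error can be of order $n^{-1/2}$ when all critical radii are $O(1/n)$. This proves the conjecture of DJL (Theorem 4.1).
- Every algorithm with output in the class pays a logarithm of the coverage coefficient, up to a cap (Theorem 5.1).
- A branching minimax algorithm pays only this logarithm, saves a further factor $H^2$, and keeps the constant one on both approximation errors. This is our main result (Theorem 5.3).

The logarithmic bound localizes the next-step class in the norm in which its complexity is measured. DJL use a mixed radius, which is the same quantity when there is one action. Theorem 5.3 also improves their bound for the mixed radius, and Proposition 5.2 shows that no algorithm has a coverage-free fast rate in terms of it.

### 1.1 Related Work

**Fast rates in batch RL.** The minimax loss is due to Antos et al. (2008). Chen and Jiang (2019) proved its fast rate for finite classes. Dikkala et al. (2020), Uehara et al. (2021), Zanette (2023) and Theorem C.1 of DJL give fast rates for this or related estimators through critical radii of composite classes built from both players. Kang and Jang (2025) obtain a $1/n$ rate under Polyak–Łojasiewicz conditions. Coverage-free fast rates were thus known when a global or composite complexity is small. Our bound uses only the separate classes near the comparator. By Theorem 4.1, no analysis of the standard estimator can give it. DJL's bound for fitted Q-iteration (their Theorem 5.3) needs the class itself to be nearly closed under backups, and its radii are centered at random points.

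**Model selection.** Our last stage is hold-out selection with a code-length penalty, in the tradition of Barron and Cover (1991). Farahmand and Szepesvári (2011) used complexity-penalized selection for Bellman errors, and Lee et al. (2022) select among given nested classes. Here the models are built from the data.

**Local entropy.** Summing local entropies over scales is classical (Yang and Barron, 1999), and Neykov (2023) builds estimators from trees of local packings. Li and Xu (2026) study hypothesis-dependent complexities based on prior mass. Our Lemma D.4 uses the offset processes of Liang et al. (2015); Kanade et al. (2024) relate these to critical radii.

### 1.2 Notation

We write $[K]=\{1,\dots,K\}$ and $\|u\|_\rho^2=\mathbb E_\rho u^2$. The letter $c$ denotes positive absolute constants that may change between occurrences. Function classes are assumed pointwise separable, and the minima that define estimators and comparators are assumed to be attained.

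## 2 Preliminaries

An episodic MDP has state space $\mathcal S$, an action set $\mathcal A$ of size $A$, horizon $H$, transition kernels $\mathbb P_h$ and rewards $r_h(s,a)\in[0,1]$. For $u:\mathcal S\times\mathcal A\to\mathbb R$, put

$$V_u(s)=\max_a u(s,a),\qquad \mathcal T_hu=r_h+\mathbb P_hV_u .$$

The optimal action-value function satisfies $Q_h^\star=\mathcal T_hQ_{h+1}^\star$ and $Q^\star_{H+1}=0$.

### 2.1 Local Rademacher complexity

For i.i.d. $z_i\sim\rho$ and independent uniform signs $\sigma_i$, let

$$\mathcal R_n^\rho(\mathcal H)=\mathbb E\sup_{\phi\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_i\phi(z_i).$$

For vector-valued $\phi$, we also sum over coordinates, with an independent sign for each.

**Definition 2.1.** Let $\{\phi_u\}$ be functions with values in $[-H,H]$, and let $T(u)\ge0$. A number $r\ge1/n$ is an *admissible radius* if

$$\mathcal R_n^\rho(\{\phi_u:T(u)\le\tau^2\})\le\tau\sqrt r\qquad\text{for all }\tau\ge H\sqrt r .$$

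The critical radius $r^\star$ of DJL is the infimum of the $r>0$ for which this inequality holds for all $\tau\ge\sqrt r$. Indeed, $x\mapsto\sqrt{rx}$ is sub-root, and on $[r,\infty)$ it dominates every sub-root function with fixed point $r$. In particular, $r^\star+1/n$ is always admissible.

## 3 Batch RL with Value Function Approximation

For each $h\in[H]$ we observe $n\ge2$ tuples $(s,a,r_h(s,a),s')$, with $(s,a)\sim\mu_h$ and $s'\sim\mathbb P_h(\cdot\mid s,a)$. All $nH$ tuples are independent. Let $\nu_h$ be the law of $s'$, and let $\bar\nu_h=\nu_h\times\mathrm{Unif}(\mathcal A)$.

The learner has classes $\mathcal F=\prod_h\mathcal F_h$ and $\mathcal G=\prod_h\mathcal G_h$ of functions with values in $[-H,H]$, and $\mathcal F_{H+1}=\{0\}$. It outputs $\hat f\in\mathcal F$, and its risk is the Bellman error

$$\mathcal E(f)=\frac1H\sum_{h=1}^H\|f_h-\mathcal T_hf_{h+1}\|_{\mu_h}^2 .$$

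Our only structural assumption is Assumption 3 of DJL.

**Assumption 1 (Approximate completeness).** For some $\epsilon\ge0$, we have $\min_{g\in\mathcal G_h}\|g-\mathcal T_hu\|^2_{\mu_h}\le\epsilon$ for all $h$ and all $u\in\mathcal F_{h+1}$.

Fix a minimizer $f^\dagger$ of $\mathcal E$ over $\mathcal F$, and put $\mathcal E^\dagger=\mathcal E(f^\dagger)$. Let $g_h^\dagger$ be a point of $\mathcal G_h$ nearest to $\mathcal T_hf^\dagger_{h+1}$ in $L^2(\mu_h)$. Fix any admissible radii for the following five families.

| Radius | Functions | Measure | $T(u)$ |
|---|---|---|---|
| $r_{f,h}$ | $u\in\mathcal F_h$ | $\mu_h$ | $\Vert u-f_h^\dagger\Vert_{\mu_h}^2$ |
| $r_{g,h}$ | $u\in\mathcal G_h$ | $\mu_h$ | $\Vert u-g_h^\dagger\Vert_{\mu_h}^2$ |
| $\tilde r_h$ | $V_u$, $u\in\mathcal F_{h+1}$ | $\nu_h$ | $\Vert u-f_{h+1}^\dagger\Vert_{\bar\nu_h}^2$ |
| $r_{v,h}$ | $V_u$, $u\in\mathcal F_{h+1}$ | $\nu_h$ | $\Vert V_u-V_{f_{h+1}^\dagger}\Vert_{\nu_h}^2$ |
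| $r_{q,h}$ | $u\in\mathcal F_{h+1}$ | $\bar\nu_h$ | $\Vert u-f_{h+1}^\dagger\Vert_{\bar\nu_h}^2$ |

Their averages over $h\in[H]$ are written $r_f,r_g,\tilde r,r_v,r_q$. The first three families are those of DJL. To apply their theorem, DJL bound the third radius by $2A^2$ times the fifth, using their Proposition 5.6. When $A=1$, the last three families coincide.

**Coverage.** Let $\widetilde C\in[1,\infty]$ be the least constant such that, starting from $\mu_h$ and following any policy, the state-action law at every step $t>h$ is at most $\widetilde C\mu_t$. This is the coefficient in Assumption 4 of DJL. Define $\kappa$ in the same way with $t=h+1$ only, so that $\kappa\le\widetilde C$. If $\kappa<\infty$, choosing the action that maximizes $|u|$ gives

$$\mathbb E_{s\sim\nu_h}\max_a u(s,a)^2\le\kappa\|u\|_{\mu_{h+1}}^2 .\tag{1}$$

**The minimax algorithm.** For a tuple $z$ from step $h$, write $f(z)=f_h(s,a)$ and $y_f(z)=r_h(s,a)+V_{f_{h+1}}(s')$. Put

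$$\ell(f,g)=(f-y_f)^2-(g-y_f)^2 .$$

The standard algorithm minimizes over $f\in\mathcal F$ the supremum over $g\in\mathcal G$ of the sample average of $\ell(f,g)$. Theorem 5.5 of DJL states that, with probability at least $1-\delta$, its output satisfies

$$\mathcal E(\hat f)\le\mathcal E^\dagger+\epsilon+c\sqrt{(\mathcal E^\dagger+\epsilon)\Delta}+c\Delta,\tag{2}$$

where $\Delta$ equals

$$\Delta_{\rm DJL}=H^3\sum_{h=1}^H\Big[\widetilde C\big(r^\star_{f,h}+r^\star_{g,h}+\tilde r^\star_h\big)+\sqrt{\widetilde Cr^\star_{g,h}\epsilon}\Big]+\frac{H^2\log(H/\delta)}n .$$

## 4 Results for the Standard Minimax Algorithm

The factor $\widetilde C$ reflects a real weakness of the algorithm. When coverage is poor, a complex part of $\mathcal F$ can lie far from $f^\dagger$ and still have small Bellman error. The algorithm overfits there.

**Theorem 4.1.** *Let $r\ge1/n$ and $32\le\Gamma\le r^{-1/2}$. There is a problem with $H=2$, $A=1$, $Q^\star\in\mathcal F$, $\epsilon=0$, $\widetilde C\le\Gamma$ and all critical radii at most $25r$, in which, with probability at least $1/2$, every output of the standard minimax algorithm satisfies*

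$$\mathcal E(\hat f)\ge\Gamma r/2 .$$

Taking $r=1/n$ and $\Gamma=\sqrt n$ gives error $1/(2\sqrt n)$ with radii $O(1/n)$. So for this algorithm the coverage assumption cannot be removed from (2), as DJL conjectured.

## 5 Results for General Algorithms

### 5.1 Lower bounds

Let $\mathfrak P(r,\Gamma)$ consist of the problems with horizon $H$ and sample size $n$ in which $f^\dagger=Q^\star$, $\epsilon=0$, $\kappa\le\Gamma$, and $r_{f,h}=r_{g,h}=r_{v,h}=r$ are admissible for all $h$.

**Theorem 5.1.** *There are absolute constants $c,c_2>0$ with the following property. If $H\ge4$, $c_2/n\le r\le1$ and $256\le\Gamma\le\infty$, then every algorithm with output in $\mathcal F$ satisfies*

$$\sup_{\mathfrak P(r,\Gamma)}\mathbb E\,\mathcal E(\hat f)\ge cH^2r\log\big(e+\min\{\Gamma,1/r\}\big).$$

*This holds even if $A=1$, $\widetilde C\le\Gamma$, and the algorithm knows every $\mu_h$.*

The next result explains why a coverage-free bound cannot be stated with $\tilde r$.

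**Proposition 5.2.** *For every algorithm with output in $\mathcal F$, there is a problem with $H=A=2$, $\mathcal E^\dagger=\epsilon=0$ and $r^\star_{f,h},r^\star_{g,h},\tilde r^\star_h\le2/n$, in which $\mathbb E\,\mathcal E(\hat f)\ge1/(32\sqrt n)$.*

### 5.2 Branching minimax algorithm

The algorithm divides $\mathcal F$ into boxes and runs the minimax algorithm in each. It then selects among the outputs, charging each box for the length of its description. Boxes in complex regions have long descriptions, while the box around $f^\dagger$ has a short one.

First divide all rewards and functions by $H$. Split the data into two folds with $m=\lfloor n/2\rfloor$ tuples per step each, and put $N=mH$. With $\hat P^{(1)},\hat P^{(2)}$ the averages over the folds, define

$$\hat L^{(i)}_\lambda(f)=\sup_{g\in\mathcal G}\hat P^{(i)}\big[\ell(f,g)+\lambda\,\ell(f,g)^2\big].$$

**Views.** A *view* $\Psi$ is one of three maps:

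$$\text{(I)}\ \ \Psi u(s)=0,\qquad\text{(II)}\ \ \Psi u(s)=V_u(s),\qquad\text{(III)}\ \ \Psi u(s)=(u(s,a))_{a\in\mathcal A}.$$

A view defines a pseudometric on $\mathcal F_h$ by

$$d_h(u,u')^2=\|u-u'\|_{\mu_h}^2+\mathbb E_{s\sim\nu_{h-1}}|\Psi u(s)-\Psi u'(s)|_\infty^2 .$$

Terms involving $\nu_0$ are omitted throughout, and $d_{H+1}=0$. Let $\hat d_h$ be the empirical version on the first fold. It is totally bounded, and $\hat d_h\le3$.

**Cells.** A *cell* of radius $\tau$ is a subset of $\mathcal F_h$ that lies within $\hat d_h$-distance $\tau$ of a designated member, its center. To split a cell, take a maximal subset with pairwise distances greater than $\tau/2$, and assign every member of the cell to a nearest point of this subset. The parts are the *children* of the cell. They are cells of radius $\tau/2$, centered at the chosen points. Repeated splitting gives a tree.

**Algorithm 1 (Branching minimax).**

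1. *Branching.* An index $\iota$ is any outcome of the following choices. Choose $\lambda\in\{2^{-8},2^{-9},\dots\}$, a view, and an integer $k\ge0$. Put $\beta=2^k/(\lambda\sqrt N)$ and $u_{H+1}=0$. For $h=H,\dots,1$:
   - Let $\bar f_h\in\mathcal F_h$ be the least-squares fit to $r_h(s,a)+V_{u_{h+1}}(s')$ on the step-$h$ tuples of the first fold.
   - Choose an integer $i_h\ge0$. Grow the tree whose root is the closed $\hat d_h$-ball in $\mathcal F_h$ with center $\bar f_h$ and radius $2^{i_h}\beta$.
   - Choose a node $\mathcal C_h$ of this tree, and let $u_h$ be its center. Put $b_h=1+i_h+\sum(1+\log\#\text{children})$, summing over the proper ancestors of $\mathcal C_h$.

   The length of the index is $\operatorname{len}(\iota)=2+k+\sum_hb_h$.
2. *Local minimax.* Let $f_\iota$ minimize $\hat L_0^{(1)}$ over the box $\mathcal C_1\times\dots\times\mathcal C_H$.
3. *Selection.* Output the $f_\iota$ that minimizes
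$$\operatorname{score}(\iota)=\hat L_\lambda^{(2)}(f_\iota)+\frac{\operatorname{len}(\iota)}{\lambda N}.$$

Only finitely many indices have score below any given level, so the last minimum exists. The algorithm is not given $\epsilon$, $\delta$, $\kappa$, the $\mu_h$ or any radius.

**Theorem 5.3 (Branching minimax, local Rademacher complexity).** *Under Assumption 1, for every $\delta\in(0,1)$, the output of Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$\mathcal E(\hat f)\le\mathcal E^\dagger+\epsilon+c\sqrt{(\mathcal E^\dagger+\epsilon)\Delta}+c\Delta,$$

*where*

$$\Delta=H^2\Big[\Lambda r_f+r_g+\min\big\{\kappa\tilde r,\ \Lambda r_v,\ \Lambda A^2r_q\big\}+\frac{\log(e/\delta)}n\Big],\qquad\Lambda=\log\big(e+\min\{\kappa,1/r_f\}\big).$$

*The value $\kappa=\infty$ is allowed, and $\Lambda\le\log(e+n)$ always.*

To compare with DJL, take each radius to be the critical radius plus $1/n$. Since $\Lambda\le2\kappa\le2\widetilde C$, the first entry of the minimum already gives $\Delta\le c\Delta_{\rm DJL}$ whenever their $3H$ radii sum to at least $1/n$. With either of the other entries, the coefficient of the average radii falls from $H^4\widetilde C$ to $H^2\Lambda$. The radius of $\mathcal G$ carries no coverage factor, and the term $\sqrt{\widetilde Cr^\star_{g,h}\epsilon}$ disappears.

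Integrating the tail bound and applying Theorem 5.1 gives the exact rate.

**Corollary 5.4.** *In the range of Theorem 5.1,*

$$\inf_{\hat f\in\mathcal F}\ \sup_{\mathfrak P(r,\Gamma)}\mathbb E\,\mathcal E(\hat f)\asymp H^2r\log\big(e+\min\{\Gamma,1/r\}\big),$$

*with absolute implied constants, where the infimum is over algorithms.*

## 6 Examples

**Linear and kernel classes.** Any radius bound that holds for all measures supplies $r_f$, $r_g$ and $r_q$. This covers the finite, linear and kernel classes in Section 6 of DJL. For subsets of $d$-dimensional linear spaces the radii are $O(d/n)$, so

$$\Delta\le cH^2\,\frac{\Lambda A^2d+\log(e/\delta)}{n}.$$

The corresponding leading term from Theorem 5.5 and Proposition 5.6 of DJL is $H^4\widetilde CA^2d/n$.

**Monotone value functions.** Here local and global complexity differ polynomially. Let $\mathcal S\subseteq\mathbb R$. Let $\mathcal F_h=\mathcal G_h$ consist of the functions with values in $[0,H-h+1]$ that are nondecreasing in $s$.

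**Proposition 6.1.** *If every $f_h^\dagger(\cdot,a)$ and $g_h^\dagger(\cdot,a)$ takes at most $k$ values, then $r_{f,h}=r_{g,h}=r_{v,h}=cAk\log^2(en)/n$ are admissible for all data distributions.*

If the rewards are nondecreasing and the transitions are stochastically monotone, then $\mathcal E^\dagger=\epsilon=0$. If also $Q^\star$ has at most $k$ levels per step and action, then, with probability at least $1-\delta$ and with no coverage assumption,

$$\mathcal E(\hat f)\le cH^2\,\frac{Ak\log^3(en)+\log(1/\delta)}n .$$

The global entropy of this class corresponds to the slower rate $n^{-2/3}$.

**End-to-end results.** Suppose that the step-$h$ law of every policy, started at the initial state, is at most $C\mu_h$. By Lemma 3.2 of DJL, the greedy policy of $\hat f$ loses at most $2H\sqrt{C\,\mathcal E(\hat f)}$ in value. In the well-specified case, coverage therefore enters as $\sqrt{C\Lambda}$ in place of $\sqrt{C\widetilde C}$.

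## 7 Conclusion

The price of localization in batch RL is linear in concentrability for the standard minimax algorithm, and logarithmic for the best algorithm. Our result is statistical: Algorithm 1 is not computationally efficient. The matching lower bound concerns well-specified problems and outputs in $\mathcal F$. Efficient implementations and the rate for outputs outside $\mathcal F$ are left open.

## Appendix A. Proof of Results for Branching Minimax (Theorem 5.3)

**Notations.** We work in the rescaled units of the algorithm, so $\mathcal E$, $\epsilon$ and $\Delta$ are divided by $H^2$. Definition 2.1 then applies for all $\tau\ge\sqrt r$. We have $|f|,|g|\le1$ and $|y_f|\le2$, hence

$$|\ell(f,g)|\le\min\{9,\ 6|f-g|\}.$$

Since $N\Delta\ge\frac H3\log(e/\delta)$, we may enlarge $\Delta$ by an absolute factor so that $t:=N\Delta\ge\max\{H,\log(14/\delta)\}$. Put $\omega^2=\mathcal E^\dagger+\epsilon+\Delta$. Let $\lambda^\star$ be the power of two with

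$$2^{-9}\sqrt\Delta/\omega<\lambda^\star\le2^{-8}\sqrt\Delta/\omega .$$

Let $P$ be the law of a tuple from a uniformly random step, and let $\|\cdot\|$ be the norm of $L^2(P)$. Write $\mathcal Tf=(\mathcal T_hf_{h+1})_h$, and let $g_f$ be a point of $\mathcal G$ nearest to $\mathcal Tf$. Then $P\ell(f,g)=\mathcal E(f)-\|g-\mathcal Tf\|^2$. So $L(f):=P\ell(f,g_f)$ satisfies

$$\mathcal E(f)-\epsilon\le L(f)\le\mathcal E(f).\tag{3}$$

Fix view I, II or III according to which entry attains the minimum in $\Delta$. Correspondingly, put $w_h=\kappa\tilde r_h$, $r_{v,h}$ or $A^2r_{q,h}$, and $w_0=0$. Put $p_h=r_{f,h}$ in view I, and $p_h=r_{f,h}+w_{h-1}$ otherwise. Then

$$\frac1H\sum_h\Lambda p_h\le\Delta,\qquad\frac1H\sum_hw_h\le\Delta .\tag{4}$$

Finally, define the balls

$$B_h(\tau)=\{u\in\mathcal F_h:d_h(u,f_h^\dagger)\le\tau\},\qquad B(\tau)=\Big\{f\in\mathcal F:\frac1H\sum_hd_h(f_h,f_h^\dagger)^2\le\tau^2\Big\}.$$

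**Proof outline.** Section A.1 bounds the complexities of these balls. Section A.2 finds a box of diameter $O(\omega)$ that contains $f^\dagger$ and has length $O(t)$. Section A.3 controls the loss inside that box, and the scores of all other boxes. We compare functions through $L$ until the last step, so that $\epsilon$ is paid only once.

### A.1 Complexity of the balls

**Lemma A.1.**

1. *If $\tau^2\ge p_h$, then $\mathcal R_m^{\mu_h}(B_h(\tau))+\mathcal R_m^{\nu_{h-1}}(\Psi B_h(\tau))\le c\tau\sqrt{p_h}$.*
2. *If $\tau^2\ge w_h$, then $\mathcal R_m^{\nu_h}(\{V_u:u\in B_{h+1}(\tau)\})\le c\tau\sqrt{w_h}$.*
3. *If $\tau^2\ge\Delta$, then the classes $B(\tau)$, $\{y_f:f\in B(\tau)\}$ and $\{g\in\mathcal G:\|g-g^\dagger\|\le\tau\}$ have Rademacher complexity at most $c\tau\sqrt\Delta$ on the $N$ tuples of a fold.*

*Proof.* By Jensen's inequality $m\mathcal R_m\le n\mathcal R_n$, so $\mathcal R_m\le3\mathcal R_n$. In views I and II, parts 1 and 2 now follow from the definitions. For part 2 in view I, we also use $\|u\|_{\bar\nu_h}\le\sqrt\kappa\|u\|_{\mu_{h+1}}$, a consequence of (1).

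In view III, $d_{h+1}$ dominates the $L^2(\bar\nu_h)$ distance. For independent uniform actions $a_i$,

$$\sum_{i,a}\sigma_{i,a}u(s_i,a)=A\,\mathbb E_{a_1,\dots,a_m}\sum_i\sigma_{i,a_i}u(s_i,a_i).$$

Jensen's inequality gives $\mathcal R_m^{\nu_h}(\Psi U)\le A\,\mathcal R_m^{\bar\nu_h}(U)$ for every $U\subseteq\mathcal F_{h+1}$, which proves part 1. Part 2 follows by Lemma D.2, since the maximum is $1$-Lipschitz.

For part 3, subtract the comparator, apply Lemma D.4 to the $H$ steps, and divide by $H$. For the first and third classes, take $T_h$ to be the squared $L^2(\mu_h)$ distance to the comparator, with budget $H\tau^2$. For the second class in views II and III, take $T_h(u)=d_{h+1}(u,f^\dagger_{h+1})^2$, with radii $cw_h$ and the same budget. In view I, take $T_h(u)=\kappa\,d_{h+1}(u,f^\dagger_{h+1})^2$, with radii $9\tilde r_h$ and budget $\kappa H\tau^2$. In all three views $T_h(u)\ge\|V_u-V_{f^\dagger_{h+1}}\|_{\nu_h}^2$, as Lemma D.4 requires. Now use (4). ∎

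### A.2 A short description of the comparator

For $u\in\mathcal F_h$ and $v\in\mathcal F_{h+1}$, put $y=r_h(s,a)+V_v(s')$ and $\phi_{u,v}=(u-y)^2-(f_h^\dagger-y)^2$. Let $P_h$ and $\hat P_h$ denote the expectation and the first-fold average at step $h$. For a sufficiently large absolute constant $c_0$, put

$$\zeta_h(x)=c_0\sqrt{p_h+w_h+x/m}.$$

**Lemma A.2.** *Let $x\ge3$ and $\zeta=\zeta_h(x)$. With probability at least $1-6e^{-x}$, for all $u,u'\in\mathcal F_h$ and $v\in\mathcal F_{h+1}$,*

$$|\hat d_h(u,u')^2-d_h(u,u')^2|\le2^{-8}\max\{d_h(u,f_h^\dagger),\,d_h(u',f_h^\dagger),\,\zeta\}^2,\tag{5}$$

$$|(\hat P_h-P_h)\phi_{u,v}|\le2^{-8}\max\{\|u-f_h^\dagger\|_{\mu_h},\,d_{h+1}(v,f_{h+1}^\dagger),\,\zeta\}^2.\tag{6}$$

*Proof.* Fix $j\ge0$ and $\tau=2^j\zeta$. Consider three classes:

- $(u-u')^2$, for $u,u'\in B_h(\tau)$;
- $|\Psi u-\Psi u'|_\infty^2$, for $u,u'\in B_h(\tau)$;
- $\phi_{u,v}$, for $\|u-f_h^\dagger\|_{\mu_h}\le\tau$ and $v\in B_{h+1}(\tau)$.

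Each is bounded by $9$ and has second moments at most $36\tau^2$. By Lemmas D.2 and A.1 and the definition of $r_{f,h}$, each has Rademacher complexity at most $c\tau\sqrt{p_h+w_h}$. Apply Lemma D.1 with exponent $4^jx$. Except with probability $3e^{-4^jx}$, all three uniform deviations are at most

$$c\big(\tau\sqrt{p_h+w_h}+\tau2^j\sqrt{x/m}+4^jx/m\big)\le c\tau^2/c_0\le2^{-11}\tau^2 .$$

The failure probabilities sum over $j$ to at most $6e^{-x}$. For given functions, use the least $j$ for which $\tau$ is at least the maximum in (5) or (6). Then $\tau$ is at most twice that maximum. ∎

**Lemma A.3.** *Suppose (5) holds for some $x\ge3$. Then every cell of radius $\tau\ge\zeta_h(x)$ that contains $f_h^\dagger$ lies in $B_h(3\tau)$ and has at most $e^{cmp_h}$ children.*

*Proof.* A member $u$ of the cell has $\hat d_h(u,f_h^\dagger)\le2\tau$. By (5), $D=d_h(u,f_h^\dagger)$ satisfies $D^2\le4\tau^2+2^{-8}(D^2+\tau^2)$, so $D\le3\tau$. On $B_h(3\tau)$, (5) gives $|\hat d_h^2-d_h^2|\le\tau^2/16$. The centers of the children therefore have pairwise $d_h^2\ge3\tau^2/16$.

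It remains to prove a deterministic packing bound. Fix any $\tau\ge\zeta_h(3)$ and any $M$ points of $B_h(3\tau)$ with pairwise $d_h^2\ge3\tau^2/16$. Draw a fresh fold. With probability at least $1-6e^{-3}>1/2$, it satisfies (5) with $x=3$, and then the points have pairwise $\hat d_h^2\ge\tau^2/8$.

For each point $u$, list in one vector its $m$ values at step $h$ and all coordinates of $\Psi u$ at the $m$ next states from step $h-1$. These vectors have entries in $[-1,1]$. On the event above, their squared Euclidean distances are at least $m\tau^2/8$. Off the event, the conditional Rademacher average is still nonnegative. Lemmas D.3 and A.1 give

$$\min\big\{\tau\sqrt{\log M/m},\ \tau^2\big\}\le c\tau\sqrt{p_h},$$

with $c$ independent of $c_0$. Since $\tau\ge c_0\sqrt{p_h}$, taking $c_0>c$ excludes the second term. Hence $\log M\le c^2mp_h$. ∎

**Lemma A.4.** *With probability at least $1-\delta/2$, there is an index $\iota^\star$ with parameter $\lambda^\star$ and $\operatorname{len}(\iota^\star)\le ct$, whose box contains $f^\dagger$ and lies in $B(c\omega)$.*

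*Proof.* **Step 1: the scales.** Let $x_h$ be the least integer $x\ge3$ for which (5) and (6) hold at step $h$, and put $\zeta_h=\zeta_h(x_h)$. Lemma A.2 gives $\mathbb P(x_h>x)\le6e^{-x}$ for integers $x\ge3$, so $\mathbb Ee^{x_h/2}\le c$. By convexity, $\mathbb E\exp(\frac1{2H}\sum_hx_h)\le c$. Markov's inequality and (4) show that, with probability at least $1-\delta/2$,

$$\frac1H\sum_h\zeta_h^2\le c\Delta .$$

We work on this event. Choose $\lambda^\star$, the view fixed above, and $k=\lceil\log_2\sqrt t\,\rceil$. Then $2^8\omega\le\beta\le2^{10}\omega$.

Put $\eta_h=\|f_h^\dagger-\mathcal T_hf_{h+1}^\dagger\|_{\mu_h}$ and $\tau_{H+1}=0$. Going backward, let $\tau_h=2^{j_h}\beta$, where $j_h\ge0$ is the least integer such that

$$\tau_h\ge\max\{\zeta_h,\ \eta_h,\ \tau_{h+1}/2\}.$$

The scales lie on one dyadic grid, so $\tau_h\le\max\{\beta,2\zeta_h,2\eta_h,\tau_{h+1}/2\}$. Squaring and summing gives

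$$\frac1H\sum_h\tau_h^2\le c\omega^2,\qquad\sum_hj_h\le\sum_h\tau_h^2/\beta^2\le cH.\tag{7}$$

**Step 2: the cells.** By backward induction we choose $\mathcal C_h$ to have radius $\tau_h$ and to contain $f_h^\dagger$. Suppose this has been done at step $h+1$. Lemma A.3 gives $d_{h+1}(u_{h+1},f_{h+1}^\dagger)\le3\tau_{h+1}\le6\tau_h$. This bound is trivial for $h=H$.

Assume for the moment that $\kappa<\infty$. By (1),

$$\|f_h^\dagger-\mathcal T_hu_{h+1}\|_{\mu_h}\le\eta_h+6\sqrt\kappa\,\tau_h\le7\sqrt\kappa\,\tau_h .$$

Write $D=\|\bar f_h-f_h^\dagger\|_{\mu_h}$ and $\phi=\phi_{\bar f_h,u_{h+1}}$. The least-squares property gives $\hat P_h\phi\le0$. Expanding the square and using (6),

$$D^2-14\sqrt\kappa\,\tau_hD\le P_h\phi\le2^{-8}(D^2+36\tau_h^2).$$

So $D\le15\sqrt\kappa\,\tau_h$. By (1) again, $d_h(\bar f_h,f_h^\dagger)\le\sqrt{1+\kappa}\,D$. Then (5) gives $\hat d_h(\bar f_h,f_h^\dagger)\le c\kappa\tau_h$.

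For every $\kappa$, finite or not, we also have $\hat d_h\le3\le\tau_h/\sqrt{r_f}$. So the least integer $J_h\ge0$ with $2^{J_h}\tau_h\ge\hat d_h(\bar f_h,f_h^\dagger)$ satisfies $J_h\le c\Lambda$.

Choose $i_h=j_h+J_h$. The root then contains $f_h^\dagger$. Let $\mathcal C_h$ be the node of depth $J_h$ that contains $f_h^\dagger$. Its radius is $\tau_h$, which completes the induction.

**Step 3: the length.** Lemma A.3 applies to every ancestor of $\mathcal C_h$. Since $mp_h\ge1/3$, we get $b_h\le j_h+c\Lambda mp_h$. By (4) and (7),

$$\operatorname{len}(\iota^\star)\le2+k+cH+cN\Delta\le ct.$$

Finally, $\mathcal C_h\subseteq B_h(3\tau_h)$, so (7) places the box in $B(c\omega)$. ∎

### A.3 Concentration of the minimax loss

Put $R=c_1\omega$, where $c_1$ is a sufficiently large absolute constant. In particular, the box of Lemma A.4 lies in $B(R)$.

**Lemma A.5.** *Fix a fold $i$ and $\lambda\in[0,2^{-8}]$. With probability at least $1-2e^{-t}$, every $f\in B(R)$ satisfies*

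$$|\hat L_\lambda^{(i)}(f)-L(f)|\le3\alpha_\lambda\big(R^2+\mathcal E(f)\big),\qquad\alpha_\lambda=c\sqrt\Delta/R+36\lambda,$$

*where $c$ does not depend on $c_1$.*

*Proof.* Write $\ell_\lambda=\ell+\lambda\ell^2$. It is a $c$-Lipschitz function of $(f,g,y_f)$, and $|\ell_\lambda|\le7|f-g|$.

For $j\ge0$, consider the pairs with $f\in B(R)$ and $\|f-g\|\le2^jR$. Since $\|f^\dagger-g^\dagger\|\le\sqrt{\mathcal E^\dagger}+\sqrt\epsilon\le2R$, they satisfy $\|g-g^\dagger\|\le2^{j+2}R$. By Lemmas A.1 and D.2, the corresponding losses have Rademacher complexity at most $c2^jR\sqrt\Delta$. Lemma D.1 with exponent $4^jt$ bounds their uniform deviation by $c4^jR\sqrt\Delta$. The failure probabilities sum to at most $2e^{-t}$.

For a given pair, the least possible $j$ has $4^jR^2\le R^2+4\|f-g\|^2$. Also $P\ell^2\le36\|f-g\|^2$. Therefore

$$|\hat P^{(i)}\ell_\lambda(f,g)-P\ell(f,g)|\le\alpha_\lambda\big(R^2+\|f-g\|^2\big)\le\alpha_\lambda\big(R^2+2\mathcal E(f)+2\|g-\mathcal Tf\|^2\big).$$

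For large $c_1$ we have $2\alpha_\lambda\le1$. The resulting upper bound on $\hat P^{(i)}\ell_\lambda(f,g)$ is then nonincreasing in $\|g-\mathcal Tf\|$, so it is largest at $g=g_f$. For the lower bound, take $g=g_f$. In both directions, use $\|g_f-\mathcal Tf\|^2\le\epsilon\le R^2$. ∎

Outside $B(R)$ we use no complexity bound. Given the first fold, each box contributes only one function.

**Lemma A.6.** *With probability at least $1-3e^{-t}$, every index $\iota$ satisfies*

$$L(f_\iota)\le\operatorname{score}(\iota)+72\lambda^\star\big(\mathcal E(f_\iota)+\epsilon\big)+\frac{t+1}{\lambda^\star N}.$$

*Proof.* Condition on the first fold. Give each node of a tree the product of $1/\#\text{children}$ over its proper ancestors. These weights sum to one at each depth. Given the earlier choices, the sum of $e^{-b_h}$ over the choices at step $h$ is therefore $e^{-1}(1-e^{-1})^{-2}<1$. Thus, for each fixed $\lambda$,

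$$\sum_{\iota\text{ with parameter }\lambda}e^{-\operatorname{len}(\iota)}\le\frac{3e^{-2}}{1-e^{-1}}<1.\tag{8}$$

For $|x|\le1/2$ we have $e^{-x}\le1-x+x^2$ and $e^{-x-x^2}\le1-x$; the latter is the inequality used by Cesa-Bianchi et al. (2007). Let $|Z|\le9$ and $0<\gamma\le2^{-8}$. By independence and Markov's inequality, each of the bounds

$$PZ\le\hat P^{(2)}(Z+\gamma Z^2)+\frac x{\gamma N},\qquad PZ\le\hat P^{(2)}Z+\gamma PZ^2+\frac x{\gamma N}\tag{9}$$

fails with probability at most $e^{-x}$.

For an index with $\lambda=2^l\lambda^\star$, take $Z=\ell(f_\iota,g_{f_\iota})$ and $x=\operatorname{len}(\iota)+t+|l|$. Then $PZ=L(f_\iota)$ and $PZ^2\le72(\mathcal E(f_\iota)+\epsilon)$.

- If $l\ge0$, use the first bound in (9) with $\gamma=\lambda$, and note that $2^{-l}(t+l)\le t+1$.
- If $l<0$, use the second with $\gamma=\lambda^\star$, and note that $\operatorname{len}(\iota)+|l|\le2^{|l|}\operatorname{len}(\iota)$.

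Either case gives the claim. By (8), the total failure probability is at most $e^{-t}\sum_{l\in\mathbb Z}e^{-|l|}\le3e^{-t}$. ∎

### A.4 Proof of Theorem 5.3

Intersect the events of Lemma A.4, Lemma A.6, and Lemma A.5 with $(i,\lambda)=(1,0)$ and $(2,\lambda^\star)$. The failure probability is at most $\delta/2+7e^{-t}\le\delta$.

Write $f^\circ=f_{\iota^\star}$. Its box contains $f^\dagger$, so $\hat L_0^{(1)}(f^\circ)\le\hat L_0^{(1)}(f^\dagger)$. Lemma A.5 and (3) give

$$\mathcal E(f^\circ)-\epsilon\le L(f^\circ)\le\mathcal E^\dagger+3\alpha_0\big(2R^2+\mathcal E^\dagger+\mathcal E(f^\circ)\big).$$

For large $c_1$ we have $3\alpha_0\le1/2$. It follows that $\mathcal E(f^\circ)\le c\omega^2$, and then that $L(f^\circ)\le\mathcal E^\dagger+c\omega\sqrt\Delta$.

Next, $\alpha_{\lambda^\star}\le c\sqrt\Delta/\omega$ and $t/(\lambda^\star N)\le c\omega\sqrt\Delta$. Lemma A.5 on the second fold and the bound $\operatorname{len}(\iota^\star)\le ct$ give

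$$\operatorname{score}(\iota^\star)\le\mathcal E^\dagger+c\omega\sqrt\Delta .$$

The selected index has no larger score. By (3) and Lemma A.6,

$$\mathcal E(\hat f)\le\mathcal E^\dagger+\epsilon+c\omega\sqrt\Delta+72\lambda^\star\mathcal E(\hat f).$$

Since $72\lambda^\star<1/2$, this gives $\mathcal E(\hat f)\le c\omega^2$. The last term is therefore at most $c\omega\sqrt\Delta$ as well. Use $\omega\sqrt\Delta\le\sqrt{(\mathcal E^\dagger+\epsilon)\Delta}+\Delta$ and multiply by $H^2$. ∎

## Appendix B. Examples (Proposition 6.1)

Divide all functions by $H$. In each of the three families, the domain splits into $K\le Ak$ intervals on which the comparator is constant. For state-action functions, each interval belongs to one action. On each interval $I$, the difference $u$ between a class member and the comparator is monotone, and $|u|\le1$.

Let $\rho$ be the sampling measure and $X(u)=\frac1n\sum_i\sigma_iu(z_i)$. Put

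$$W_I=\sup_J\frac{|X(\mathbf 1_J)|}{\sqrt{\rho(J)\vee n^{-1}}},$$

where $J$ ranges over the initial and terminal segments of $I$. Segments of one type are nested. Doob's inequality, conditionally on the sample, gives

$$\mathbb E\sup_{\rho(J)\le q}X(\mathbf 1_J)^2\le4q/n\tag{10}$$

for each type. Summing over dyadic $q\in[1/n,2]$ yields $\mathbb EW_I^2\le c\log(en)/n$.

The sets $\{u>y\}$ and $\{u<-y\}$ are segments of $I$. Integrating over $y$,

$$|X(u\mathbf 1_I)|\le2W_I\int_0^1\sqrt{\rho(I\cap\{|u|>y\})\vee n^{-1}}\,dy\le cW_I\big(n^{-1/2}+\|u\mathbf 1_I\|_\rho\sqrt{\log(en)}\big).$$

In the last step we split the integral at $n^{-1/2}$ and applied Cauchy–Schwarz with weight $y$ on the upper part. Now sum over $I$ and apply Cauchy–Schwarz again. For $\tau\ge\sqrt{K/n}$, this gives

$$\mathbb E\sup_{\|u\|_\rho\le\tau}X(u)\le c\tau\sqrt{K/n}\,\log(en).\qquad∎$$

## Appendix C. Proofs of Lower Bounds

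### C.1 The standard minimax algorithm (Theorem 4.1)

**Hard instance.** Put $w=\Gamma r$ and $b=\Gamma w/16$, so that $w\le b\le1/16$. The states are $\bot,o,+,-$ and a set $W$ of size $2n^2$. All rewards vanish, so $Q^\star=0$. At step 1, each state of $W$ moves to $+$ or $-$ with equal probability, and the other states stay in place.

The measure $\mu_1$ spreads mass $w$ uniformly on $W$, puts $b-w$ on $o$, and puts the rest on $\bot$. The measure $\mu_2$ equals $\nu_1/\Gamma$ on $\{o,+,-\}$ and puts the rest on $\bot$. Thus $\widetilde C\le\Gamma$.

**Function classes.** With $v=\mathbf 1_o+\mathbf 1_+-\mathbf 1_-$, let

$$\mathcal F_1=\{0\}\cup\{\mathbf 1_o+\xi\mathbf 1_W:\xi\in\{\pm1\}^W\},\quad\mathcal F_2=\{0,v\},\quad\mathcal G_1=\{0,\mathbf 1_o\},\quad\mathcal G_2=\{0\}.$$

Since $\mathcal T_1v=\mathbf 1_o$ on the support of $\mu_1$, we have $\epsilon=0$.

A two-element class has critical radius at most $1/n$. Every nonzero member of $\mathcal F_1$ has norm $\sqrt b$, and

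$$\mathcal R_n^{\mu_1}(\mathcal F_1)\le\sqrt{b/n}+w\le5\sqrt{br}.$$

So all critical radii are at most $25r$.

**Failure of the algorithm.** Let $N_1$ count the step-1 samples in $W$, and let $N_2$ count the step-2 samples other than $\bot$. Their means are $nw\ge32$ and $nw/16$. Chebyshev's inequality gives $\mathbb P(N_1\le nw/2)\le1/8$. Markov's inequality gives $\mathbb P(N_2\ge nw/2)\le1/8$. Some state of $W$ is sampled twice with probability at most $1/4$. So with probability at least $1/2$, we have $N_2<N_1$ and no repetition in $W$.

On this event, choose $\xi$ to agree with the observed signs. The objective at $(\mathbf 1_o+\xi\mathbf 1_W,v)$ equals $(N_2-N_1)/(2n)<0$. Every $f$ with $f_1=0$ has nonnegative objective, as $g=0$ shows. So every minimizer has $|\hat f_1|=1$ on $W$, where $\mathcal T_1\hat f_2=0$. Hence $\mathcal E(\hat f)\ge w/2$. ∎

### C.2 All algorithms (Theorem 5.1)

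Take $c_2\ge256$ and put

$$d=\lfloor nr/c_2\rfloor,\qquad M=\big\lfloor\sqrt{\min\{\Gamma,n/d\}}\big\rfloor\ge16,\qquad p=\frac{\log M}{8n},\qquad G=\lfloor H/4\rfloor .$$

**Hard instance.** There is one action. The states are $\top$, $\bot$ and the pairs $(b,i)\in[d]\times[M+1]$; we call $b$ the block. The states $\top$ and $\bot$ are absorbing. The reward is $1$ at $\top$ and $0$ elsewhere. The unknown parameters are $\theta_{l,b}\in[M]$, for $l\in[G]$ and $b\in[d]$.

- At step $2l-1$, the state $(b,i)$ stays in place if $i\in\{\theta_{l,b},M+1\}$. Otherwise it moves to $(b,i)$ or $(b,i+1)$ with equal probability.
- At step $2l$, it moves to $\top$ if $i\le\theta_{l,b}$, and to $\bot$ otherwise.
- At steps $h>2G$, it moves to $\bot$.

With $v_l=H-2l\ge H/2$, we have $Q^\star_{2l-1}(b,i)=Q^\star_{2l}(b,i)=v_l\mathbf 1[i\le\theta_{l,b}]$.

**Data distribution.** The measure $\mu_{2l-1}$ gives mass $p$ to each $(b,i)$ with $i\le M$. The measure $\mu_{2l}$ gives mass $1/(4n(M+1))$ to each $(b,i)$. For $h>2G$ the blocks have no mass. At every step the remaining mass, which is at least $1/2$, is divided equally between $\top$ and $\bot$. These measures do not depend on $\theta$.

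The density ratios at $\top$ and $\bot$ are at most $4$. Block states are reached only from step $2l-1$ to step $2l$, with ratio at most $2p\cdot4n(M+1)=(M+1)\log M\le M^2$. So $\widetilde C\le\Gamma$.

**Function classes.** All functions agree with $Q^\star$ at $\top$ and $\bot$. For $h>2G$, both classes are $\{Q_h^\star\}$, which does not depend on $\theta$. For $h\in\{2l-1,2l\}$, the restriction to each block is chosen freely from

$$\mathcal F_h:\ \ v_l\mathbf 1[i\le j],\qquad\qquad\mathcal G_h:\ \ v_l\big(\mathbf 1[i<j]+q\,\mathbf 1[i=j]\big),$$

with $j\in[M]$ and $q\in\{\frac12,1\}$. At step $2l-1$, the backup of the threshold $j$ has the second form, with $q=1$ if $j=\theta_{l,b}$ and $q=\frac12$ otherwise. At step $2l$, every backup equals $Q^\star_{2l}$. So $\epsilon=0$, and we may take $f^\dagger=g^\dagger=Q^\star$.

**Radii.** Since $\mathcal F_h\subseteq\mathcal G_h$ and $V_u=u$, it suffices to treat $\mathcal G_h$ under an arbitrary measure.

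On one block, $(g-Q_h^\star)/H$ is $\pm v_l/H$ times the average of the indicators of two intervals. Both intervals have the form $(\theta_{l,b},j]$, or both have the form $(j,\theta_{l,b}]$. The function has absolute value at least $1/4$ on its support. If its norm is at most $\tau$, both intervals therefore have mass at most $16\tau^2$. By (10), the local Rademacher complexity of one block is at most $16\tau/\sqrt n$.

Lemma D.4, applied to the $d$ blocks, shows that $cd/n$ is admissible. So $r$ is admissible once $c_2\ge c$.

**Testing.** Draw $\theta$ uniformly. Fix $(l,b)$ and condition on the other coordinates. Let $\mathsf P_j$ be the law of the data when $\theta_{l,b}=j$, and let $\hat\theta$ be the threshold of $\hat f_{2l}$ on block $b$. Let $\mathsf Q$ be the law obtained by changing block $b$ as follows: at step $2l-1$ every $i\le M$ splits evenly, and at step $2l$ every state moves to $\bot$.

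With probability at least $3/4$, block $b$ is not sampled at step $2l$. With probability at least $3/4$, the state $(b,j)$ is sampled at most $4np$ times at step $2l-1$. On datasets with both properties, $\mathsf P_j\le2^{4np}\mathsf Q\le\sqrt M\,\mathsf Q$. Hence

$$\frac1M\sum_{j}\mathsf P_j(\hat\theta=j)\le\frac12+\frac{\sqrt M}M\sum_j\mathsf Q(\hat\theta=j)\le\frac34 .$$

If $\hat\theta\ne\theta_{l,b}$, then $\mathcal T_{2l-1}\hat f_{2l}(b,\hat\theta)=v_l/2$, whereas $\hat f_{2l-1}(b,\hat\theta)\in\{0,v_l\}$. This contributes $pv_l^2/(4H)\ge pH/16$ to the Bellman error. Summing over $(l,b)$,

$$\mathbb E\,\mathcal E(\hat f)\ge\frac{GdpH}{64}\ge cH^2r\log M\ge cH^2r\log\big(e+\min\{\Gamma,1/r\}\big).\qquad∎$$

### C.3 The mixed radius (Proposition 5.2)

Put $w=1/(2\sqrt n)$ and $M=2^{n+1}$. The states are $x,x',\bot$ and two disjoint copies $U,U'$ of $\{0,1\}^M$. All rewards vanish, and transitions ignore the action. The parameter is $\theta\in[M]$. At step 1, $x$ moves uniformly to $\{\xi\in U:\xi_\theta=0\}$, and $x'$ moves uniformly to $U'$. The measure $\mu_1$ gives mass $w$ to $x$ and $1-w$ to $x'$. The measure $\mu_2$ is supported on $\bot$.

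For $j\in[M]$, define $u_j(\xi,a)=\xi_j$ on $U$. On $U'$, define $u_j(\xi,1)=1$ and $u_j(\xi,2)=\xi_j$. Let $u_j$ vanish elsewhere. Take

$$\mathcal F_1=\{\mathbf 1_{x'}\},\quad\mathcal F_2=\{u_j:j\in[M]\},\quad\mathcal G_1=\{\mathbf 1_{x'},\ \mathbf 1_{x'}+\tfrac12\mathbf 1_x\},\quad\mathcal G_2=\{0\}.$$

On the support of $\mu_1$, we have $\mathcal T_1u_j=\mathbf 1_{x'}+\frac12\mathbf 1[j\ne\theta]\mathbf 1_x$. So $\mathcal E^\dagger=\epsilon=0$, and every $j\ne\theta$ has Bellman error $w/8$.

The radii $r^\star_{f,h}$ and $r^\star_{g,h}$ are at most $1/n$, because each class has at most two members that differ under $\mu_h$. For $j\ne\theta$, we have $\|u_j-u_\theta\|_{\bar\nu_1}^2\ge(1-w)/4\ge1/8$. The functions $V_{u_j}$ differ only on $U$, so their Rademacher complexity is at most $w$. Hence $\tilde r_1^\star\le8w^2=2/n$, and $\tilde r_2^\star=0$.

Let $\mathsf Q$ be the law of the data when $x$ moves uniformly to all of $U$. The law under each $\theta$ is at most $2^n\mathsf Q$. Any algorithm therefore identifies a uniform $\theta$ with probability at most $2^n/M=1/2$. Its expected error is at least $w/16$. ∎

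## Appendix D. Useful Results for Local Rademacher Complexity

The first three lemmas are known.

**Lemma D.1 (Talagrand's inequality; Massart, 2000).** *Let $z_1,\dots,z_N$ be independent, with empirical measure $\hat P$ and average law $P$. Suppose that $|\phi|\le b$ and $P\phi^2\le v$ for all $\phi\in\mathcal H$. Let $\mathcal R$ be the Rademacher complexity of $\mathcal H$ on these variables. For $x\ge1$, with probability at least $1-e^{-x}$,*

$$\sup_{\phi\in\mathcal H}|(\hat P-P)\phi|\le c\big(\mathcal R+\sqrt{vx/N}+bx/N\big).$$

The usual statement has the expected supremum in place of $\mathcal R$. Subtracting one member of $\mathcal H$ and symmetrizing bounds that expectation by $4\mathcal R+\sqrt{v/N}$.

**Lemma D.2 (Maurer, 2016).** *If each $\psi_i$ is $K$-Lipschitz for the Euclidean norm, then for any family of vectors $x_i(u)$,*

$$\mathbb E\sup_u\sum_i\sigma_i\psi_i(x_i(u))\le\sqrt2K\,\mathbb E\sup_u\sum_{i,j}\sigma_{i,j}x_{i,j}(u).$$

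**Lemma D.3 (Sudakov minoration for signs; Talagrand, 2014, Section 5.3).** *If $M$ vectors have pairwise Euclidean distances at least $a$ and entries in $[-1,1]$, then the expected maximum of their inner products with a uniform sign vector is at least $c\min\{a\sqrt{\log M},a^2\}$.*

The last lemma shows that critical radii add under a shared budget.

**Lemma D.4.** *For $k\in[K]$, let $\{\phi_u:u\in U_k\}$ be functions bounded by $2$. Let $T_k(u)\ge\|\phi_u\|_{\rho_k}^2$, with $T_k(u)=0$ for some $u$. Suppose that $r_k\ge1/m$ and*

$$\mathcal R_m^{\rho_k}(\{\phi_u:T_k(u)\le\tau^2\})\le\tau\sqrt{r_k}\qquad\text{for all }\tau\ge\sqrt{r_k}.$$

*Let $X_k(u)$ be the Rademacher average of $\phi_u$ over $m$ i.i.d. draws from $\rho_k$; the processes $X_k$ may be dependent. Put $S=\sum_kr_k$. Then for every $\tau>0$,*

$$\mathbb E\sup\Big\{\sum_kX_k(u_k):\sum_kT_k(u_k)\le\tau^2\Big\}\le c\big(\tau\sqrt S+S\big).$$

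*Proof.* Fix $k$ and $\gamma\in(0,1]$, and put $\tau_j=2^j\sqrt{r_k}/\gamma$. Apply Lemma D.1 to the functions $(\sigma,z)\mapsto\sigma\phi_u(z)$, with exponent $x+j$ for $x\ge1$. With probability at least $1-2e^{-x}$, for all $j\ge0$,

$$\sup_{T_k(u)\le\tau_j^2}X_k(u)\le c\Big(\tau_j\sqrt{r_k(x+j)}+r_k(x+j)\Big)\le\frac{\gamma\tau_j^2}8+\frac{cr_k(x+j)}\gamma\le\frac{\gamma\tau_j^2}4+\frac{cr_kx}\gamma .$$

The last step holds because $\gamma\tau_j^2=4^jr_k/\gamma$ and $cj-4^j/8$ is bounded above.

For a given $u$, the least $j$ with $T_k(u)\le\tau_j^2$ satisfies $\gamma\tau_j^2/4\le\gamma T_k(u)+r_k/\gamma$. Integrating the tail gives

$$\mathbb E\sup_u\{X_k(u)-\gamma T_k(u)\}\le cr_k/\gamma .$$

The expectation in the lemma is therefore at most $\gamma\tau^2+cS/\gamma$. Take $\gamma=\min\{1,\sqrt S/\tau\}$. ∎
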